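# Overfitting Replaces Exploration: Optimal Greedy Policies for the High-dimensional Continuum Armed Contextual Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Cai, Chen, Wainwright and Zhao, one action $a\in\mathbb R^{d_a}$ serves a batch of Gaussian contexts $x\in\mathbb R^{d_x}$. The mean reward is $a^\top\Theta x$, where $\Theta$ has rank $d$. Their algorithm uses forced exploration and has a regret bound of order $T^{13/15}$ on the unit ball. We show that deliberate exploration is unnecessary once each batch has at least two contexts and $d_x$ exceeds $dd_a$ by a logarithmic factor. After a short initialization, a deterministic greedy policy has regret
$$\tilde O\big((d\sqrt{d_x}+d_a^{5/4}d_x^{1/4}+d_a^{3/2}\sqrt d)\sqrt T\big)$$
on every compact action set, with no lower bound on the singular values of $\Theta$. When $d_x$ is large, this matches the minimax lower bound $d\sqrt{d_xT}$ up to logarithms. The policy works because coefficients fitted to irrelevant covariates perturb its decisions much as Thompson sampling would. We also identify three ways to lose the effect. Greedy play can have nearly linear regret if there are too few covariates, if the estimator is regularized slightly above the noise level, or if it uses pooled least squares instead of within-batch differences.

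## 1 Introduction

Since Robbins (1952), bandit algorithms have been built on the premise that a learner must sometimes act against its current estimate. A greedy policy may never collect the data that would correct it. Deliberate experiments are nevertheless unwelcome in retail and health care. They are also hard to design when an action is a long vector of products and prices subject to business constraints.

Cai, Chen, Wainwright and Zhao, henceforth CCWZ, proposed a bilinear low-rank model for such decisions. It has two distinctive features: the contexts are high-dimensional, and one action is shared by a batch of objects, such as the regions served by one online store. Their algorithm, Hi-CCAB, combines a nuclear-norm estimator with random perturbations of the action. Their case study also runs it without the perturbations, a variant that their theory does not cover. This suggests a question: *can the dimension of the contexts and the batch structure make a greedy policy optimal, whatever the action set?*

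We show that they can. Most directions of the context are irrelevant because $\Theta$ has low rank. An estimator that overfits assigns spurious coefficients to those directions, and the coefficients are largest for the actions about which least is known. A fresh context turns them into a random perturbation with the right covariance for exploration.

There is one obstacle. If the estimator sees the disappointing results of its own choices, it removes the spurious coefficients. The batch prevents this: the action depends only on the batch mean, so an estimator built from within-batch differences never sees the selection.

**Contributions.**

1. We give a greedy policy with regret of order $\sqrt T$, up to logarithms, on arbitrary compact action sets, which may change adaptively (Theorem 1). Each round needs one singular value decomposition and one linear optimization.
2. For large $d_x$, its regret is $\tilde O(d\sqrt{d_xT})$, without knowledge of the rank. This is minimax optimal up to logarithms (Theorem 3) and does not involve $d_a$.
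3. Greedy play with the textbook fixed-effects regression attains $\tilde O(d_a\sqrt{d_xT})$, the optimal rate for unrestricted rank. Here the context covariance may be unknown and the context mean may move adversarially (Theorem 2).
4. We locate a sharp transition in the regularization level, show that $d_x\ge d_a$ is needed, and show that pooled least squares can have regret $T^{1-o(1)}$ where fixed effects succeed (Theorems 4 and 5).

**Literature review.** The failure of greedy least squares is classical (Lai & Robbins, 1982; Keskin & Zeevi, 2018). Known positive results for linear contextual bandits rely on diverse features. Bastani et al. (2021) prove rate optimality for two arms under covariate diversity. Kannan et al. (2018) and Kim & Oh (2024) assume that each arm has its own random features. These arguments show that the Gram matrix of the greedy choices grows linearly in every direction. Hao et al. (2020) and Papini et al. (2021) study the same property for the optimal policy. It fails in the CCWZ model, since on the unit ball the optimal actions span only $d$ dimensions.

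Among exploring algorithms, Hi-CCAB has regret $O(T^{13/15})$ on the ball; see also Cai et al. (2023). General low-rank bandit methods give bounds of order $(d_a+d_x)^{3/2}\sqrt{dT}$ (Jun et al., 2019; Lu et al., 2021). For bounded rewards, the reduction of Foster et al. (2020) gives $\tilde O(d_a\sqrt{d_xT})$ with online ridge regression. With exponential weights over low-rank matrices, which takes exponential time, it gives $\tilde O(\sqrt{dd_a(d_a+d_x)T})$. In the multi-task analogue, Hu et al. (2021) obtain the latter rate, and Yang et al. (2022) remove the product of the dimensions for the ball under a singular value condition. We know of no published bound for arbitrary action sets whose leading term in $d_x$ is free of $d_a$, even with exploration.

Our tools have several sources. The perturbation that overfitting produces is the one that ensemble sampling adds on purpose (Lu & Van Roy, 2017). Lemma 1 follows the singular value bounds of Janz et al. (2024) and Li et al. (2025), and Akhavan et al. (2026) use a Brownian embedding in that setting. Our use of the convexity of the support function follows Abeille & Lazaric (2017). Replacing a design covariance by its mean follows Koltchinskii et al. (2011). Our shrinkage rule is a version of the operator-norm rule of Gavish & Donoho (2017).

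**Roadmap.** Section 2 states the model. Section 3 presents the policy and its guarantees. Section 4 shows how greedy play fails when an ingredient is removed. All proofs are in the appendices.

## 2 Problem formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. If $V$ has orthonormal columns, $V_\perp$ completes it to an orthogonal matrix. The letters $c,C$ denote universal positive constants that may change from line to line, and $C_0$ is a sufficiently large universal constant. Throughout, $T\ge2$ and
$$\ell=\log(d_xLT).$$
The notation $\tilde O$ hides powers of $\ell$.

**Problem setup.** Let $\mathcal A\subset\mathbb R^{d_a}$ be compact and span $\mathbb R^{d_a}$. At the start of round $t$, a nonempty compact set $\mathcal A_t\subseteq\mathcal A$ is announced, which may depend on the past in any way. The learner then sees independent contexts $x_{t,1},\dots,x_{t,L}\sim N(0,I_{d_x})$, chooses $a_t\in\mathcal A_t$, and observes
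$$r_{t,j}=a_t^\top\Theta x_{t,j}+\varepsilon_{t,j},\qquad j=1,\dots,L,\tag{1}$$
with independent $N(0,\sigma^2)$ errors. These are the distributional assumptions of the theorem of CCWZ. With $z_t=L^{-1/2}\sum_jx_{t,j}$, the expected cumulative regret is
$$R_T=\sqrt L\;\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_t}(a-a_t)^\top\Theta z_t.\tag{2}$$
Except in Theorem 2, we assume that the signal does not exceed the noise:
$$\|\Theta^\top a\|\le\sigma\quad\text{for all }a\in\mathcal A.\tag{3}$$

As in Hi-CCAB, the first $t_1$ actions are prescribed, and $\mathcal A_t=\mathcal A$ in those rounds. Put $\Gamma_t=(L-1)\sum_{s\le t}a_sa_s^\top$. We call the initialization *$\gamma$-covering* if $\gamma\ge L-1$ and
$$\Gamma_{t_1}\succeq\gamma\,aa^\top\quad\text{for all }a\in\mathcal A.$$
By the Kiefer–Wolfowitz theorem, some distribution on at most $d_a^2$ actions has second moment at least $aa^\top/d_a$ for every $a\in\mathcal A$ (Lattimore & Szepesvári, 2020, Theorem 21.1). Rounding it gives a $\gamma$-covering initialization with $t_1\le d_a\gamma/(L-1)+d_a^2$.

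**Example 1** (Assortment and pricing). *An action lists the attributes and prices of the displayed products, and the batch consists of the regions that see this display. Capacity limits and price ladders make $\mathcal A$ nonconvex. Stock-outs make $\mathcal A_t$ depend on past sales.*

**Example 2** (Finitely many treatments). *A clinic assigns one of $d_a$ treatments to each cohort of $L$ patients. Then $\mathcal A$ is the standard basis, and each row of $\Theta$ describes one treatment.*

The batch enters our analysis through the following fact. Bars denote batch means.

**Proposition 1.** *In round $t$ there are independent $w_{t,i}\sim N(0,I_{d_x})$ and $e_{t,i}\sim N(0,\sigma^2)$, for $i=1,\dots,L-1$, that are independent of the past and of $z_t$ and have the following property. With $y_{t,i}=a_t^\top\Theta w_{t,i}+e_{t,i}$, the vectors $(w_{t,i},y_{t,i})$ have the same sum of outer products as the vectors $(x_{t,j}-\bar x_t,\ r_{t,j}-\bar r_t)$.*

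*Proof.* Apply to the contexts and errors an orthogonal $L\times L$ matrix with first row $L^{-1/2}(1,\dots,1)$, and keep the other $L-1$ rows. ∎

We call the pairs $(w_{t,i},y_{t,i})$ the *contrasts*.

## 3 The greedy algorithm and theoretical results

### 3.1 Description of the learning algorithm

**Representation learning.** Let $L\ge2$. Besides $\Gamma_t$, the policy keeps
$$S_t=\sum_{s\le t}\sum_j(r_{s,j}-\bar r_s)\,a_s(x_{s,j}-\bar x_s)^\top,\qquad W_t=\sum_{s\le t}\sum_j(r_{s,j}-\bar r_s)^2a_sa_s^\top .$$
The matrix $\Gamma_t^{-1}S_t$ is the least squares estimate from the contrasts, with each $ww^\top$ replaced by its mean. In the studentized matrix $W_t^{-1/2}S_t$, pure noise has singular values close to $\sqrt{d_x}$.

For $\tau\ge0$, let $\eta_\tau$ keep the singular vectors of a matrix and replace each singular value $s$ by $\sqrt{(s^2-\tau)_+}$. Our estimate is
$$\widehat\Theta_t=\Gamma_t^{-1}W_t^{1/2}\,\eta_\tau\big(W_t^{-1/2}S_t\big).\tag{4}$$
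The choice $\tau=0$ applies no regularization. We also consider exact least squares with one fixed effect per round:
$$\widehat\Theta_t=\arg\min_{\Theta'}\ \min_{\beta_1,\dots,\beta_t}\ \sum_{s\le t}\sum_j\big(r_{s,j}-\beta_s-a_s^\top\Theta'x_{s,j}\big)^2.\tag{5}$$

**Policy learning.** The policy plays the action with the highest estimated reward.

> **Algorithm 1: Greedy play from contrasts.**
>
> **Input:** initial actions $a_1,\dots,a_{t_1}$ and, for (4), a level $\tau$.
>
> Play the initial actions. Then, for $t=t_1,\dots,T-1$:
>
> 1. Compute $\widehat\Theta_t$ from (4) or from (5).
> 2. Observe the new contexts and play $a_{t+1}\in\arg\max_{a\in\mathcal A_{t+1}}a^\top\widehat\Theta_tz_{t+1}$, breaking ties by a fixed rule.

**Remark 1.** *The algorithm is deterministic and does not use $\sigma$. With (4), a round costs $O(Ld_x+d_a^2d_x)$ operations and one linear optimization when $d_x\ge d_a$. Any shock common to all rewards of a round cancels from both estimators.*

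### 3.2 Theoretical results

Let $\omega_k=\min\{k,\log(2|\mathcal A|)\}$, so that $\omega_k=k$ for an infinite action set.

**Theorem 1.** *Let $L\ge2$, and let $\Theta$ have rank $d\ge1$ and satisfy (3). Suppose that the initialization is $\gamma$-covering with $\gamma\ge C_0d_a\ell$, and that*
$$0\le\tau\le d_x-C_0\big(\sqrt{d_ad_x\ell}+dd_a\ell\big).\tag{6}$$
*Then Algorithm 1 with the estimator (4) satisfies*
$$R_T\le C\sigma\Big(\sqrt{d\,\omega_d\,d_x}+\sqrt{d_a\,\omega_{d_a}(d_x-\tau)}\Big)\sqrt{T\log T}+2\sigma\sqrt{Ld}\,(t_1+1).\tag{7}$$

**Remark 2** (Dimensions and rank). *With the largest $\tau$ allowed by (6), the first term of (7) is*
$$\tilde O\Big(\sigma\big(d\sqrt{d_x}+d_a^{5/4}d_x^{1/4}+d_a^{3/2}\sqrt d\big)\sqrt T\Big).\tag{8}$$
*If $d_x\ge4C_0^2d_a^5\ell$, the single choice $\tau=d_x-2C_0\sqrt{d_ad_x\ell}$ satisfies (6) for every rank. The first term is then $O(\sigma d\sqrt{d_xT\log T})$.*

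**Remark 3** (Initialization). *One can take $t_1=O(d_a^2\ell)$, which depends only logarithmically on $d_x$ and $T$. The initial data may contain far fewer observations than there are covariates.*

**Remark 4** (Few covariates). *If $d_x$ is too small for (6), as in the case study of CCWZ, one can append artificial Gaussian covariates until (6) holds with $\tau=0$. The rank is unchanged, so (8) is attainable in all dimensions. The policy is then randomized.*

The next theorem removes the tuning parameter and relaxes the assumptions on the contexts.

**Theorem 2.** *Let $L\ge2$. Suppose that, given the past, the contexts of round $t$ are independent $N(\mu_t,\Sigma)$, where $\Sigma\succ0$ is unknown and $\mu_t$ is any function of the past. Suppose that a fixed subspace of dimension $d\le2d_a$ contains the rows of $\Theta\Sigma^{1/2}$ and every $\Sigma^{-1/2}\mu_t$, and that $L\mu_t^\top\Sigma^{-1}\mu_t\le M$ for some $M\ge1$. If*
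$$d_x\ge C_0(d+M)d_a\ell$$
*and the initialization is $\gamma$-covering with $\gamma\ge C_0Md_a^2d_x\ell$, then Algorithm 1 with the estimator (5) satisfies*
$$R_T\le C\sigma\sqrt{d_a\,\omega_{d_a}\,d_x\,T\log T}+2(t_1+1)\sqrt{L(d+M)}\,\max_{a\in\mathcal A}\|\Sigma^{1/2}\Theta^\top a\|.$$

**Theorem 3.** *Let every $\mathcal A_t$ be the unit ball, let $1\le d\le\min\{d_a,d_x\}$, and let $LT\ge C_0dd_x$. For every policy there is a $\Theta$ of rank at most $d$ satisfying (3) such that $R_T\ge c\,\sigma d\sqrt{d_xT}$.*

Apart from the initialization term, Theorem 1 is therefore optimal within a factor $\sqrt{\log T}$ for all ranks at once when $d_x\ge4C_0^2d_a^5\ell$. Theorem 2 is optimal within the same factor for unrestricted rank. Optimality refers to the worst case over action sets, which the ball attains.

**Proof sketch.** There are three steps.

(1) After studentization, the noise in the irrelevant directions has all its singular values near $\sqrt{d_x}$, however the actions were chosen. The noise in the relevant directions has norm only of order $\sqrt{d_a\ell}$.

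(2) The reward that the greedy policy expects depends on $\widehat\Theta_t$ only through $\widehat\Theta_t\widehat\Theta_t^\top$. Under (6), this matrix is close to $\Theta\Theta^\top$ plus a multiple of the error covariance. The Gaussian Poincaré inequality then bounds any pessimism by the uncertainty of the actions that the policy actually plays.

(3) Overestimation has size $\sqrt{d_x}$ in the $d$ directions that carry signal and size $\sqrt{d_x-\tau}$ in the others. We sum the two parts with separate elliptical potentials, in dimensions $d$ and $d_a$.

## 4 Case studies: how greedy play fails

We first show that some condition like (6) is needed, already on the ball.

**Theorem 4.** *Let $L\ge2$, let every $\mathcal A_t$ be the unit ball with $d_a\ge2$, and let $\Gamma_{t_1}=\gamma I$ with $\gamma\ge L-1$. Run Algorithm 1 with (4). In each case below, the bound holds for some $\Theta$ of rank one satisfying (3).*

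1. *(Too few covariates.) If $d_x<d_a$ and $\tau=0$, then $R_T\ge c\sigma\sqrt L\,(T-t_1)/(d_a^2\sqrt\gamma)$.*
2. *(Too much regularization.) If $\gamma,d_x\ge C_0d_a\ell$ and $\tau\ge d_x+C_0\sqrt{d_ad_x\ell}+4\gamma$, then $R_T\ge c\sigma\sqrt L\,(T-t_1)$.*

For large $d_x$, the bound (7) improves as $\tau$ rises to $(1-o(1))d_x$, and the regret becomes linear at $(1+o(1))d_x$. A statistician who wanted to recover the rank would put the threshold just above the noise, which is the wrong side of this transition.

Our estimators discard the batch means, which is a $1/L$ share of the data. The next result shows that discarding them is essential. *Pooled least squares* is (5) with every $\beta_s$ set to zero.

**Theorem 5.** *Let $L\ge1$ and $d_x\ge C_0\ell$, and let $n$ be an integer with $C_0d_x\le n\le Te^{-C_0\sqrt{L\ell}}$. There are*

- *a fixed action set in dimension $d_a\le C\ell$,*
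- *a matrix $\Theta$ satisfying (3), and*
- *an initialization of length $t_1\le Cn\ell^4$ with $\sum_{t\le t_1}a_ta_t^\top\succeq n\,aa^\top$ for all $a\in\mathcal A$,*

*such that greedy play with pooled least squares has*
$$R_T\ge\sigma\sqrt{d_x/n}\;T\,e^{-C\sqrt{L\ell}}.$$

Fix $L\ge2$ and take $d_x$ and $n$ to be suitable powers of $\log T$. On the same instance and with the same initialization, fixed effects give regret $\tilde O(\sqrt T)$ and pooling gives $T^{1-o(1)}$. For $L=1$ there are no contrasts, and Theorem 5 shows that greedy least squares has no guarantee like Theorem 2.

## 5 Conclusion

In the CCWZ model, high-dimensional contexts and shared actions together remove the need for deliberate exploration. The estimator should use within-batch differences and stay slightly below the noise level. It then yields a computationally efficient policy for any action set on which linear optimization is tractable, with the optimal dependence on the rank when $d_x$ is large.

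Two questions remain open. Our proofs use Gaussian contexts, both for the independence of the contrasts and for rotation invariance. We also do not claim that the last two terms of (8) are optimal.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *Electronic Journal of Statistics*, 2017.

A. Akhavan, D. Janz, and C. Szepesvári. Sharp analysis of linear ensemble sampling. Preprint, 2026.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

J. Cai, R. Chen, M. Wainwright, and L. Zhao (CCWZ). High-dimensional continuum armed and high-dimensional contextual bandit: with applications to assortment and pricing. Manuscript.

J. Cai, R. Chen, M. Wainwright, and L. Zhao. Doubly high-dimensional contextual bandits: an interpretable model for joint assortment-pricing. arXiv:2309.08634, 2023.

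D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.

M. Gavish and D. Donoho. Optimal shrinkage of singular values. *IEEE Transactions on Information Theory*, 2017.

B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

D. Janz, A. Litvak, and C. Szepesvári. Ensemble sampling for linear bandits: small ensembles suffice. *NeurIPS*, 2024.

K.-S. Jun, R. Willett, S. Wright, and R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.

N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 2018.

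S.-J. Kim and M. Oh. Local anti-concentration class: logarithmic regret for greedy linear contextual bandit. *NeurIPS*, 2024.

V. Koltchinskii, K. Lounici, and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 2011.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 1982.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Y. Li, J. Xu, B. Wang, and Z.-Q. Luo. Scalable exploration via Ensemble++. arXiv:2407.13195, 2025.

X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

Y. Lu, A. Meisami, and A. Tewari. Low-rank generalized linear bandit problems. *AISTATS*, 2021.

M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta. Leveraging good representations in linear contextual bandits. *ICML*, 2021.

H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 1952.

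J. Yang, Q. Lei, J. D. Lee, and S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

## Appendix A Proof of Theorem 1

By rescaling the rewards, we take $\sigma=1$ in all appendices. We list the contrasts in time order with a single index $i$, and write $a_i$ for the action of the round containing contrast $i$. Proposition 1 gives
$$\Gamma_t=\sum_ia_ia_i^\top,\qquad S_t=\sum_iy_ia_iw_i^\top,\qquad W_t=\sum_iy_i^2a_ia_i^\top,\tag{9}$$
where the sums run over the first $t$ rounds. The proof uses two lemmas, proved afterwards.

**Lemma 1.** *There is a universal $C_1$ such that the following holds for every policy, with $\nu=C_1\sqrt{d_a\ell}$. Let $V$ have $d\le2d_a$ orthonormal columns. Let $\Theta'=\Theta'VV^\top$ satisfy $\|\Theta'^\top a\|\le1$ on $\mathcal A$, and define $S_t,W_t$ by (9) with $y_i=a_i^\top\Theta'w_i+e_i$. Put*
$$N_t=W_t^{-1/2}(S_t-\Gamma_t\Theta').$$
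*Suppose that the initialization is $\gamma$-covering and $\gamma,d_x\ge C_0d_a\ell$. With probability at least $1-1/(2T)$, for all $t_1\le t\le T$:*

- *(a) $\tfrac12\Gamma_t\preceq W_t\preceq3\Gamma_t$;*
- *(b) $\|N_tV\|\le\nu$;*
- *(c) all $d_a$ singular values of $N_tV_\perp$ lie within $\nu$ of $\sqrt{d_x}$.*

**Lemma 2.** *Let $A=AVV^\top$ and $Z=A+N$ be fixed $d_a\times d_x$ matrices. Let $\tau\ge0$ and $\rho^2=d_x-\tau>0$. Let $z\sim N(\mu,I)$, where $\mu$ is in the range of $V$ and $\mu=0$ unless $\tau=0$. Assume that*
$$\|NV\|_F\le\frac\rho4,\qquad\|N\mu\|\le\frac\rho4,\qquad\frac{\rho^2}2I\preceq NV_\perp V_\perp^\top N^\top-\tau I\preceq2\rho^2I.\tag{10}$$
*Let $\mathcal B$ be a compact set with $|\mathcal B|\le|\mathcal A|$, and let $\alpha\in\mathcal B$ maximize $\alpha^\top\eta_\tau(Z)z$. If $P$ projects onto the column space of $A$, which has dimension $k$, then*
$$\mathbb E\max_{\beta\in\mathcal B}(\beta-\alpha)^\top Az\le C\sqrt{\omega_k\,d_x\,\mathbb E\|P\alpha\|^2}+C\rho\sqrt{\omega_{d_a}\,\mathbb E\|\alpha\|^2}.$$

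Let $U$ and $V$ be orthonormal bases of the column and row spaces of $\Theta$. Apply Lemma 1 with $\Theta'=\Theta$.

By (3), the conditional expected regret of any round is at most $2\sqrt L\,\mathbb E\|V^\top z\|\le2\sqrt{Ld}$. Whether (a)–(c) hold at time $t$ is determined by the first $t$ rounds. Hence the initial rounds, together with the rounds $t+1$ for which (a)–(c) fail at time $t$, contribute at most $2\sqrt{Ld}\,(t_1+1)$.

Now fix a history for which (a)–(c) hold at time $t$, and put
$$K=W_t^{-1/2}\Gamma_t,\qquad A=K\Theta,\qquad N=N_t,\qquad\mathcal B=K^{-\top}\mathcal A_{t+1}.$$
Then $Z=W_t^{-1/2}S_t$ and $K\widehat\Theta_t=\eta_\tau(Z)$. So $\alpha=K^{-\top}a_{t+1}$ is the maximizer in Lemma 2.

Let $\rho^2=d_x-\tau$. For large $C_0$, condition (6) gives $\nu\sqrt d\le\rho/4$ and $3\nu\sqrt{d_x}\le\rho^2/2$. Thus (b) and (c) imply (10). By (a), $K^\top K=\Gamma_tW_t^{-1}\Gamma_t\succeq\Gamma_t/3$. Writing $a=a_{t+1}$, we obtain
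$$\|\alpha\|^2\le3\,a^\top\Gamma_t^{-1}a$$
and, since $P$ projects onto the range of $KU$,
$$\|P\alpha\|^2=a^\top U(U^\top K^\top KU)^{-1}U^\top a\le3\,a^\top U(U^\top\Gamma_tU)^{-1}U^\top a.$$

We sum these bounds by the elliptical potential argument (Abbasi-Yadkori et al., 2011). The covering condition gives $\xi_t:=(L-1)a_{t+1}^\top\Gamma_t^{-1}a_{t+1}\le1$ and $\Gamma_T\preceq T\,\Gamma_{t_1}$. Therefore
$$\sum_{t=t_1}^{T-1}\xi_t\le2\sum_{t=t_1}^{T-1}\log(1+\xi_t)=2\log\frac{\det\Gamma_T}{\det\Gamma_{t_1}}\le2d_a\log T.\tag{11}$$
The same argument for the vectors $U^\top a_t$ gives the bound $2d\log T$. By Lemma 2 and the Cauchy–Schwarz inequality, the remaining rounds contribute at most
$$C\sqrt{\frac L{L-1}}\Big(\sqrt{d\,\omega_d\,d_x}+\rho\sqrt{d_a\omega_{d_a}}\Big)\sqrt{T\log T}.$$
Since $L\ge2$, this proves (7). ∎

### A.1 Proof of Lemma 2

Let $h(y)=\max_{\beta\in\mathcal B}\beta^\top y$. Put $\widehat A=\eta_\tau(Z)$ and $R=(NV_\perp V_\perp^\top N^\top-\tau I)^{1/2}$.

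Since $ZV_\perp=NV_\perp$, condition (10) gives $ZZ^\top\succ\tau I$. No singular value is set to zero, and so
$$\widehat A\widehat A^\top=ZZ^\top-\tau I=(ZV)(ZV)^\top+R^2.\tag{12}$$
In particular, $\widehat Az$ has a density and $\alpha=\nabla h(\widehat Az)$ almost surely. With $D=\widehat A-A$, the quantity to be bounded is
$$\big[\mathbb Eh(Az)-\mathbb Eh(\widehat Az)\big]+\mathbb E\,\alpha^\top Dz.\tag{13}$$

**Pessimism.** Let $\zeta=V^\top z$, and let $g\sim N(0,I_{d_a})$ be independent of it. The vector $\widehat Az$ has the same law as $ZV\zeta+Rg$. Indeed, the covariances agree by (12). The means agree because either $\mu=0$ or $\widehat A=Z$.

Fix $\zeta$. Define the convex function $f(g)=h(ZV\zeta+Rg)$ and the point $g_0=-R^{-1}NV\zeta$, so that $f(g_0)=h(AV\zeta)=h(Az)$. Let $\Lambda=\exp(g_0^\top g-\|g_0\|^2/2)$, which has mean one and variance $e^{\|g_0\|^2}-1$. Jensen's inequality and a Gaussian change of measure give
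$$f(g_0)\le\mathbb E_gf(g_0+g)=\mathbb E_g[f\Lambda].$$
The Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, then gives
$$f(g_0)-\mathbb E_gf\le\operatorname{Cov}_g(f,\Lambda)\le\Big(2\rho^2\,\mathbb E_g\|\nabla h(ZV\zeta+Rg)\|^2\Big)^{1/2}\big(e^{\|g_0\|^2}-1\big)^{1/2}.$$

Write $\zeta=V^\top\mu+\zeta_0$, where $\zeta_0$ is standard Gaussian. By (10),
$$\|g_0\|^2\le\frac14+\frac4{\rho^2}\|NV\zeta_0\|^2,$$
and the quadratic form on the right has trace at most $1/4$. For $Q\succeq0$ with trace below $1/2$, we have $\mathbb Ee^{\zeta_0^\top Q\zeta_0}\le(1-2\operatorname{tr}Q)^{-1/2}$. Hence $\mathbb Ee^{\|g_0\|^2}\le e^{1/4}\sqrt2<2$. Averaging over $\zeta$ with the Cauchy–Schwarz inequality yields
$$\mathbb Eh(Az)-\mathbb Eh(\widehat Az)\le\rho\sqrt{2\,\mathbb E\|\alpha\|^2}.\tag{14}$$

**Overestimation.** For any fixed matrix $J$ of rank at most $m$,
$$\mathbb E\,\alpha^\top J(z-\mu)\le C\sqrt{\omega_m\,\mathbb E\|J^\top\alpha\|^2}.\tag{15}$$
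To see this, let $X$ be the supremum of $|\beta^\top J(z-\mu)|/\|J^\top\beta\|$ over $\beta\in\mathcal B$, with $0/0=0$. Projecting onto the row space of $J$ gives $\mathbb EX^2\le m$. The Gaussian maximal inequality gives $\mathbb EX^2\le C\log(2|\mathcal B|)$. Now (15) follows from the Cauchy–Schwarz inequality.

We have $\|\widehat A-Z\|\le\sqrt\tau$, and (10) gives $\|N\|^2\le3d_x$. So $\|D\|\le3\sqrt{d_x}$. Let $P^\perp=I-P$. Since $P^\perp A=0$, equation (12) gives
$$P^\perp DD^\top P^\perp=P^\perp\big(NVV^\top N^\top+R^2\big)P^\perp\preceq3\rho^2I.$$

Apply (15) to $J=PD$, with rank at most $k$, and to $J=P^\perp D$, with rank at most $d_a$. Also $D\mu=N\mu$, so $\alpha^\top D\mu\le\rho\|\alpha\|/4$. Together with (13) and (14), these bounds prove the lemma. ∎

### A.2 Proof of Lemma 1

Statements (a)–(c) are invariant under an invertible linear change of the action coordinates. We may therefore assume $\Gamma_{t_1}=I$. Then $\|a\|\le\gamma^{-1/2}$ on $\mathcal A$, and $I\preceq\Gamma_t\preceq TI$ for $t_1\le t\le T$.

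**A martingale bound.** Suppose that $c_i$ is predictable with $|c_i|\le\gamma^{-1/2}$. Suppose that $\xi_i$ is conditionally centered, with conditional subexponential norm at most a universal constant. For $1\le q\le c\gamma$, with probability at least $1-C\ell e^{-q}$,
$$\Big|\sum_ic_i\xi_i\Big|\le C\sqrt{q\sum_ic_i^2}\qquad\text{for all partial sums with }1\le\sum_ic_i^2\le T.\tag{16}$$
Indeed, $\exp(\lambda\sum c_i\xi_i-C\lambda^2\sum c_i^2)$ is a supermartingale for $|\lambda|\le c\sqrt\gamma$. Apply Ville's inequality at level $e^q$ with $\lambda=\pm\sqrt{q/2^j}$ for $0\le j\le\log_2T$. Then choose $j$ with $2^j\le\sum c_i^2<2^{j+1}$.

**Fixed directions.** Fix unit vectors $u\in\mathbb R^{d_a}$ and $v\in\mathbb R^d$. Put $c_i=u^\top a_i$ and $q=C_2d_a\ell$, where $C_2$ is chosen below. Given $a_i$ and the past, $y_i$ is centered Gaussian with variance $s_i^2\in[1,2]$.

Apply (16) with $\xi_i=\sqrt\gamma\,c_i(y_i^2-s_i^2)$. Since $u^\top\Gamma_tu\ge1$ and $\gamma/q$ is large, we get
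$$\tfrac34u^\top\Gamma_tu\le u^\top W_tu\le\tfrac94u^\top\Gamma_tu.\tag{17}$$
Apply it again with $\xi_i=y_iw_i^\top Vv-a_i^\top\Theta'Vv$. Using (17), we get
$$|u^\top(S_t-\Gamma_t\Theta')Vv|\le C\sqrt{q\,u^\top W_tu}.\tag{18}$$

For (c), note that $y_i$ depends on $w_i$ only through $V^\top w_i$. Reveal $y_i$ before $V_\perp^\top w_i$. The increment $c_iy_iV_\perp^\top w_i$ is then conditionally $N(0,c_i^2y_i^2I)$. By the strong Markov property, we may generate these increments successively from one standard Brownian motion $\mathsf B$ in $\mathbb R^{d_x-d}$. This gives
$$V_\perp^\top S_t^\top u=\mathsf B(u^\top W_tu).$$

Take a grid of mesh $1/(2d_x)$ in $[1/2,3T]$. At each grid point $s$, Gaussian concentration gives
$$\big|\|\mathsf B(s)\|-\sqrt{(d_x-d)s}\big|\le C\sqrt{qs}$$
except with probability $2e^{-q}$. By Lévy's maximal inequality, the oscillation of $\mathsf B$ over one grid interval is at most $C(\sqrt{d_x}+\sqrt q)/\sqrt{d_x}\le C$, except with probability $2e^{-q}$. Also $\sqrt{d_x}-\sqrt{d_x-d}\le\sqrt d\le\sqrt q$. So when (17) holds, outside an event of probability $Cd_xTe^{-q}$,
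$$\Big|\|V_\perp^\top S_t^\top u\|-\sqrt{d_x\,u^\top W_tu}\Big|\le C\sqrt{q\,u^\top W_tu}\qquad\text{for all }t_1\le t\le T.\tag{19}$$

**All directions.** Apply Markov's inequality to $\sum_i(y_i^2+|y_i|\|w_i\|)$. Except with probability $1/(4T)$, the norms of $\Gamma_t$, $W_t$, $S_t$ and $\Gamma_t\Theta'$ are at most $e^{C\ell}$ for all $t$. Both sides of (17)–(19) are then $e^{C\ell}$-Lipschitz in $(u,v)$.

Take nets of the two unit spheres with radius $e^{-C'\ell}$, for a large universal $C'$. Their product has at most $e^{Cd_a\ell}$ points. Choose $C_2$ so that the union bound over the nets costs at most $1/(4T)$.

Because $u^\top\Gamma_tu\ge1$, the inequalities extend to all $u,v$, with constants $1/2$ and $3$ in (17) and a larger $C$ in (18) and (19). These are statements (a)–(c). The constant $C_0$ is chosen last. ∎

## Appendix B Proof of Theorem 2

Replacing $x$ by $\Sigma^{-1/2}x$ and $\Theta$ by $\Theta\Sigma^{1/2}$ does not change the decisions of the policy, so assume $\Sigma=I$. The common mean cancels from the contrasts, and Proposition 1 still holds. Let $V$ be an orthonormal basis of the given subspace.

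Apply Lemma 1 with $\Theta'=0$, and call the resulting matrices $S_t^0,W_t^0,N_t^0$. Define
$$\mathcal G_t(\Delta)=\sum_i(a_i^\top\Delta w_i)\,a_iw_i^\top.$$
The normal equations for (5) read $\mathcal G_t(\widehat\Theta_t-\Theta)=S_t^0$.

We first compare $\mathcal G_t$ with multiplication by $\Gamma_t$. Use coordinates with $\Gamma_{t_1}=I$, and fix $\Delta$ with $\|\Delta\|_F=1$. Write $a_i^\top\Delta w_i=c_ig_i$, where $c_i=\|\Delta^\top a_i\|\le\gamma^{-1/2}$ and $g_i$ is conditionally standard Gaussian. Apply (16) with $\xi_i=\sqrt\gamma\,c_i(g_i^2-1)$ and $q=Cd_ad_x\ell$. Then take a net of the Frobenius sphere as in Appendix A.2. With probability at least $1-1/(2T)$, for all $\Delta$ and all $t_1\le t\le T$,
$$\big|\langle\Delta,\mathcal G_t\Delta\rangle-\|\Gamma_t^{1/2}\Delta\|_F^2\big|\le\epsilon\,\|\Gamma_t^{1/2}\Delta\|_F^2,\qquad\epsilon=C\sqrt{d_ad_x\ell/\gamma}\le\tfrac12.$$

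Suppose that this inequality and (a)–(c) hold at time $t$. Inverting $\mathcal G_t$ gives
$$\big\|\Gamma_t^{1/2}(\widehat\Theta_t-\Theta)-\Gamma_t^{-1/2}S_t^0\big\|_F\le2\epsilon\,\|\Gamma_t^{-1/2}S_t^0\|_F\le C\epsilon\sqrt{d_ad_x}.$$
Put $K=(W_t^0)^{-1/2}\Gamma_t$ and $N=K(\widehat\Theta_t-\Theta)$. Since $\|K\Gamma_t^{-1/2}\|\le\sqrt2$, the assumption on $\gamma$ gives
$$\|N-N_t^0\|_F\le\tfrac1{10}\sqrt{d_x/M}.$$

The mean $\mu=\sqrt L\mu_{t+1}$ of $z_{t+1}$ lies in the range of $V$ and has norm at most $\sqrt M$. The assumption on $d_x$ gives $\nu\sqrt{d+M}\le\sqrt{d_x}/10$. Hence $\|NV\|_F$ and $\|N\mu\|$ are at most $\sqrt{d_x}/5$, and the singular values of $NV_\perp$ are within $\sqrt{d_x}/5$ of $\sqrt{d_x}$. This verifies (10) with $\tau=0$.

Apply Lemma 2 with $A=K\Theta$ and $\mathcal B=K^{-\top}\mathcal A_{t+1}$. Use
$$\|P\alpha\|^2\le\|\alpha\|^2\le3a_{t+1}^\top\Gamma_t^{-1}a_{t+1}$$
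and sum with (11). This gives the first term of the theorem. The initial rounds and the rounds that follow a failure of the above events number at most $t_1+1$ in expectation. Each has conditional expected regret at most $2\sqrt{L(d+M)}\max_a\|\Theta^\top a\|$. ∎

## Appendix C Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let the first $d$ rows of $\Theta$ have independent $N(0,v)$ entries, with $v=d/(16LT)$, and let the other rows be zero. Let $G_t$ be the Gram matrix of all observations for these $dd_x$ parameters, and let $\bar\Theta_t$ be the posterior mean. The posterior covariance is $(v^{-1}I+G_t)^{-1}\succeq vI-v^2G_t$. Therefore
$$\mathbb E\|\bar\Theta_t\|_F^2\le v^2\,\mathbb E\operatorname{tr}G_t\le v^2LTd_x.\tag{20}$$

Put $b=\sqrt{Lvdd_x}$. The expected reward of the policy in round $t+1$ is at most $\sqrt L\,\mathbb E\|\bar\Theta_t\|_F\le b/4$. The expected optimal reward is
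$$\sqrt{Lv}\;\mathbb E\chi_d\;\mathbb E\chi_{d_x}\ge2b/\pi.$$

Since $\mathbb E\|\Theta\|\le2\sqrt{vd_x}$, condition (3) fails with probability at most $1/100$ when $C_0$ is large. By the Cauchy–Schwarz inequality, those matrices contribute at most $2b/10$ to the average regret per round. So some $\Theta$ satisfying (3) has
$$R_T\ge\Big(\frac2\pi-\frac14-\frac15\Big)bT\ge c\,d\sqrt{d_xT}.\qquad∎$$

**Proof of Theorem 4, part 1.** Let $E$ be the column space of $S_{t_1}$, so that $\dim E\le d_x<d_a$. Suppose that all actions after round $t_1$ and up to round $t$ lie in $E$. Then $\Gamma_t$ preserves $E$, and the columns of $\widehat\Theta_t=\Gamma_t^{-1}S_t$ lie in $E$. Almost surely $\widehat\Theta_tz_{t+1}\ne0$, so the next action lies in $E$ too. By induction, the policy never leaves $E$.

Let $P_E$ project onto $E$. Under $\Theta=0$, some coordinate vector $u$ has $\mathbb E\|P_Eu\|^2\le1-1/d_a$. Hence $\mathbb E(1-\|P_Eu\|)\ge1/(2d_a)$.

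Take $\Theta=suv^\top$, where $v$ is a unit vector and $s=1/(2d_a\sqrt\gamma)$. The laws of the initial contrasts under $0$ and $\Theta$ have Kullback–Leibler divergence $s^2\gamma/2$. By Pinsker's inequality, their total variation distance is at most $1/(4d_a)$. So under $\Theta$, each later round has expected regret at least
$$s\sqrt{2L/\pi}\;\mathbb E(1-\|P_Eu\|)\ge\frac{s\sqrt{2L/\pi}}{4d_a}.$$

**Part 2.** Let $a_0$ be the action that the tie-breaking rule selects when the estimate is zero. Take $\Theta=uv^\top$ with unit vectors $u\perp a_0$ and $v$. Work on the event of Lemma 1, with the notation of Appendix A.

If only $a_0$ has been played since round $t_1$, then $\|A\|^2\le2u^\top\Gamma_tu=2\gamma$. Consequently
$$\|Z\|^2\le(\sqrt{2\gamma}+\nu)^2+(\sqrt{d_x}+\nu)^2\le\tau.$$
So $\widehat\Theta_t=0$, and $a_0$ is played again. Before each later round, the estimate is therefore zero with probability at least $1/2$. In that case the round has conditional expected regret $\sqrt{2L/\pi}$. ∎

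## Appendix D Proof of Theorem 5

The instance has a safe family of actions and one challenger. Pooled least squares makes few large prediction errors, so it stops favoring the challenger before enough data exist to learn when the challenger is good.

**The instance.** Let $k=\lceil C_3\ell\rceil$ and $d_a=k+1$. The action set consists of the unit ball in the first $k$ coordinates and the last coordinate vector, which is the challenger. Put
$$\epsilon^2=3200\,d_x/n,\qquad s^2=c_3/\sqrt{L\ell},\qquad v=s^2\epsilon^2/d_x.$$

The first $k$ rows of $\Theta$ form $\Theta_1=(\epsilon/\sqrt k)[I_k,0]$. The last row $\theta$ is random: its first $k$ entries are zero, and the others are independent $N(0,v)$.

The initialization plays the challenger $n$ times and each of the first $k$ coordinate vectors $n_1=\lceil C_3nk\ell^2\rceil$ times. Here $C_3$ is large, $c_3$ is small, and $C_0$ is chosen afterwards.

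Pooled least squares splits into two separate regressions, with estimates $\widehat\Theta_1$ and $\hat\theta$. With probability at least $0.99$, the initial Gram matrix of the contexts for each coordinate action is within a factor of two of its mean.

Let $\bar\theta$ be the posterior mean of $\theta$. Call a round $t>t_1$ *typical* if, for the estimates computed before that round,
$$\sum_j\|x_{t,j}\|^2\le2Ld_x,\qquad\|z_t\|^2\le2d_x,\qquad\|\widehat\Theta_1z_t\|\ge\frac\epsilon2,\qquad|\bar\theta^\top z_t|\le\frac\epsilon8.\tag{21}$$
For the analysis, stop the process at the earliest of the following times:

- at $t_1$, if the condition on the initial Gram matrices fails;
- just before the action of the first atypical round;
- just after the $n$th further play of the challenger;
- at $T$.

Let $J\le n$ count the challenger's plays between $t_1$ and the stop.

**A least squares identity.** Consider either regression. Let $G$ be its Gram matrix, and let $Q$ be its squared estimation error in the norm defined by $G$. Suppose that a round adds the design rows $X$ and the noise vector $\varepsilon$. Let $\delta$ be the vector of current prediction errors on those rows, and let $H=XG^{-1}X^\top$.

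The residual sum of squares equals the sum of the squared noise terms minus $Q$. By the recursive least squares formula, it increases by $(\varepsilon-\delta)^\top(I+H)^{-1}(\varepsilon-\delta)$. Averaging over the new noise gives
$$\mathbb E[Q_{\rm new}-Q]=\operatorname{tr}\big(H(I+H)^{-1}\big)-\delta^\top(I+H)^{-1}\delta.\tag{22}$$
Given the initial contexts, the value of $Q$ at time $t_1$ is chi-squared, with degrees of freedom equal to the number of parameters.

**Atypical rounds are unlikely.** The first two conditions of (21) hold in all rounds with probability at least $0.99$, because $d_x\ge C_0\ell$. Since $k\ge C_3\ell$, we also have $\|\Theta_1z_t\|\ge3\epsilon/4$ in all rounds with probability at least $0.99$.

For the first regression, the trace term in (22) is at most $\log\det(I+H)$, which is the increment of $\log\det G$. These increments sum to at most $\Lambda=Ckd_x\ell$ before the stop. Thus
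$$Q+\Lambda-\log\frac{\det G}{\det G_{t_1}}$$
is a nonnegative stopped supermartingale that dominates $Q$. With probability at least $0.99$, we get $Q\le Ckd_x\ell$ throughout. In that case
$$\|\widehat\Theta_1-\Theta_1\|_F^2\le\frac{Ckd_x\ell}{n_1}\le\frac{C\epsilon^2}{C_3\ell}.$$

For the challenger, the argument for (20) at the stopping time gives
$$\mathbb E\|\bar\theta\|^2\le3v^2nLd_x\le CLs^4\epsilon^2.$$
By Doob's inequality, $\|\bar\theta\|\le Cc_3\epsilon/\sqrt\ell$ up to the stop, with probability at least $0.99$.

For any predictable matrices $B_t$, Gaussian concentration gives $\|B_tz_t\|\le C\sqrt\ell\,\|B_t\|_F$ in all rounds, with probability at least $0.99$. Apply this to $\widehat\Theta_1-\Theta_1$ and to $\bar\theta^\top$. For large $C_3$ and small $c_3$, the last two conditions of (21) follow. So the first two reasons for stopping have total probability at most $0.1$.

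**The challenger is abandoned.** In a typical round, the challenger is played only if $\hat\theta^\top z_t\ge\|\widehat\Theta_1z_t\|\ge\epsilon/2$. One of two things must then happen.

First, we may have $(\hat\theta-\theta)^\top z_t\ge\epsilon/4$, which implies $\|\delta\|\ge\epsilon/4$. Each of the $J$ plays has $\operatorname{tr}H\le4d_x/n\le1$. Summing (22) over them gives
$$\tfrac12\,\mathbb E\sum\|\delta\|^2\le d_x+4d_x.$$
The expected number of plays of this kind is at most $160d_x/\epsilon^2=n/20$.

Second, we may have $\theta^\top z_t\ge\epsilon/4$. Given the data and the current contexts, $\theta^\top z_t$ has mean at most $\epsilon/8$ and variance at most $2s^2\epsilon^2$. By Chebyshev's inequality, this event has conditional probability at most $128s^2\le1/20$.

Hence $\mathbb EJ\le n/10$, and so $\mathbb P(J=n)\le0.1$. With probability at least $0.8$, the challenger is played fewer than $n$ times between $t_1$ and $T$.

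**The regret.** With probability at least $0.99$, we have $s\epsilon/2\le\|\theta\|\le2s\epsilon$. For such $\theta$, condition (3) holds. The variables $\theta^\top z_t$ and $\Theta_1z_t$ are independent given $\theta$, so the event
$$\theta^\top z_t\ge3\epsilon,\qquad\|\Theta_1z_t\|\le2\epsilon$$
has probability at least $p=e^{-C/s^2}=e^{-C'\sqrt{L\ell}}$ in each round.

The upper bound on $n$ ensures that $t_1\le T/2$ and $n\le pT/8$. With probability at least $0.9$, the event occurs in at least $pT/4$ rounds after the initialization. Each such round costs at least $\epsilon$ unless the challenger is played.

With probability at least $1/2$, therefore, condition (3) holds and the total regret is at least $\epsilon pT/8$. Regret is nonnegative, so some fixed $\theta$ satisfying (3) has $R_T\ge\epsilon pT/16$. This is the stated bound. ∎
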